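\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{G}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}

\begin{document}

\title[The number of agents in the social choice problem]{The number of agents in the social choice problem under equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of alternatives defined by smooth equality constraints may admit a continuous, anonymous and unanimous aggregation rule for some numbers of agents and not for others. We determine which sets of numbers occur. The numbers for which no rule exists always form a union of sets $\Sigma(G)$, where $G$ is a finite group and $\Sigma(G)$ consists of the sums of indices of proper subgroups of $G$. Conversely, on any closed connected manifold of dimension at least three, every such union arises from a path connected set of minimizers of a smooth function. For instance, aggregation may be possible for exactly $1$, $2$ and $5$ agents.

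We obtain the corresponding classification for rules that are only required to be invariant under a prescribed group of permutations of the agents.
\end{abstract}

\maketitle

\section{Introduction}

In the topological model of social choice, each of $k$ agents names a point in a \emph{set of alternatives} $X$, and a \emph{social choice function} turns these $k$ points into a single one. The function must be continuous, must not depend on the order of the agents, and must return their common choice when they all agree. Topologists call it a $k$-mean. This paper is about the set
\[
S(X)=\{k\geq 1 : \text{$X$ admits a social choice function for $k$ agents}\},
\]
which we call the \emph{spectrum} of $X$.

For the sets of alternatives most often considered, the number of agents is irrelevant. The work of Eckmann, Ganea and Hilton \cite{eckmann,egh}, Chichilnisky and Heal \cite{ch} and Weinberger \cite{weinberger} gives the following:

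\smallskip
{\it Theorem.} Let $X$ be a finite CW complex. If every component of $X$ is contractible then $S(X)$ contains all positive integers. Otherwise $S(X)=\{1\}$.
\smallskip

Crespo and S\'anchez-Gabites \cite{csg} studied bounded sets of the form
\begin{equation}\label{eq:X}
X=\{p\in\R^n : g_1(p)=c_1,\ \ldots,\ g_m(p)=c_m\}
\end{equation}
with the $g_i$ smooth. Suppose that the first $m-1$ constraints are regular and define a compact connected manifold $Y$ of dimension at least two. They proved that, if $g_m|_Y$ has finitely many critical values, social choice over $X$ requires $c_m$ to be the maximum or the minimum of $g_m|_Y$. When $c_m$ is such an extreme value we say, adapting their terminology, that $X$ is \emph{optimally designed}. They also proved that for generic $g_m$ an optimally designed set is finite, so that social choice is possible.

Their results leave the number of agents unspecified. However, as they point out, a set of the form \eqref{eq:X} need not be a CW complex, and then the theorem above gives no reason for that number to be irrelevant. This suggests a question: \emph{if an optimal design works for societies of certain sizes, for which other sizes must it work?} The literature offers three clues.
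\begin{itemize}
\item A rule for $k$ agents gives one for each divisor of $k$, by repeating arguments.
\item A solenoid admits a $k$-mean exactly when its character group is $k$-divisible \cite{keesling}. Thus the answer can depend on $k$, although in this case only through the primes that divide it.
\item Rules $F_2$ and $F_3$ for two and three agents give a rule for four. One applies $F_3$ to the three values $F_2(F_2(\cdot,\cdot),F_2(\cdot,\cdot))$ obtained from the three ways of pairing the agents (Carvalho and Krokhin \cite[Lemma 4]{ck}).
\end{itemize}

The complete answer is expressed in terms of finite groups. For a finite group $G$, let $\Sigma(G)$ be the set of positive integers that are sums of indices of proper subgroups of $G$, with repetitions allowed. Call a subset of $\N=\{1,2,\ldots\}$ \emph{admissible} if its complement is the union of some family, possibly empty, of sets $\Sigma(G)$.

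\smallskip
{\bf Theorem A.} \emph{The spectrum of every nonempty topological space is admissible.}
\smallskip

{\bf Theorem B.} \emph{Suppose that $\dim Y\geq 3$. Then, for a suitable last constraint, any given admissible set is the spectrum of a path connected, optimally designed set $X\subseteq Y$. If $\dim Y\geq 4$, one can also arrange that $X$ is contractible and that $g_m|_Y$ has finitely many critical values.}
\smallskip

To illustrate, the proper subgroups of the alternating group $\Alt_4$ have indices $3$, $4$, $6$ and $12$. Hence there is an optimally designed set over which social choice is possible for $1$, $2$ and $5$ agents, and for no other number. The group $\Alt_5$ gives a set whose spectrum is
\[
\{1,2,3,4,7,8,9,13,14,19\}.
\]
In particular, a rule for two agents does not guarantee one for four, and rules for two and three do not guarantee one for six. The set $\{1,\ldots,N\}$ is a spectrum for every $N$ except $N=3$. Theorem A also shows that this irregular behaviour is confined to finite spectra: if a space admits rules for infinitely many values of $k$, then the existence of a rule depends only on the primes dividing $k$.

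We know of no earlier compact space whose spectrum is finite and different from $\{1\}$. Our proofs draw on two bodies of work. In continuum theory, converging sequences of subcontinua have long been used to show that a space has no $2$-mean. See Bacon \cite{bacon}, Bell and Watson \cite{bw}, whose examples include a contractible one, and Kawamura and Tymchatyn \cite{kt}. In universal algebra, automorphisms without a common fixed point are the known obstruction to symmetric operations on a finite set \cite{ck}, and Meyer and Starke \cite{ms} use group actions both as finite structures and as symmetry conditions. Our purely algebraic steps (Section \ref{sec:necessity} and Lemma \ref{lem:finite}) are adaptations of those ideas. Sums of indices of proper subgroups appear already in Mostowski's study of the axiom of choice for finite sets \cite{mostowski}. The main new ingredient is a construction which transfers any prescribed family of these finite obstructions to a compact subset of $\R^3$ \emph{without creating any further obstruction}.

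Section \ref{sec:statements} contains the precise statements, which also cover rules that are only partially anonymous, and their consequences. Theorem A is proved in Section \ref{sec:necessity} and Theorem B in Section \ref{sec:sufficiency}. Three technical lemmas are proved in Appendices A and B.

\section{Formal statement of results}\label{sec:statements}

\subsection{Rules with a prescribed symmetry}
All groups in this paper are finite, and all spaces of alternatives are nonempty. Let a group $\Gamma$ act, not necessarily faithfully, on a nonempty finite set $\Omega$ of agents. A \emph{profile} is an element $p\in X^\Omega$, and $\Gamma$ acts on profiles by $(\gamma p)(\omega)=p(\gamma^{-1}\omega)$. A \emph{$(\Gamma,\Omega)$-rule} over $X$ is a continuous map $F:X^\Omega\to X$ such that:
\begin{itemize}
\item[(A)] $F(\gamma p)=F(p)$ for all $\gamma\in\Gamma$ and all profiles $p$;
\item[(U)] $F$ sends the constant profile with value $x$ to $x$, for every $x\in X$.
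\end{itemize}
Social choice functions for $k$ agents are the case $\Omega=\{1,\ldots,k\}$, $\Gamma=\Sym_k$.

We say that a group \emph{fixes} a point if all its elements do, and that an action is \emph{fixed point free} if the group fixes no point. By decomposing into orbits, one sees that $k\in\Sigma(G)$ if and only if $G$ has a fixed point free action on a set of $k$ elements.

Say that $G$ \emph{obstructs} $X$ if there is no $(G,\Omega)$-rule over $X$ for any fixed point free action of $G$ on a nonempty finite set $\Omega$. Let $\Ob(X)$ be the class of groups that obstruct $X$. The trivial group belongs to it vacuously.

An epimorphism $D\to G$ is a \emph{Frattini cover} if no proper subgroup of $D$ maps onto $G$. We call a class $\Cl$ of groups \emph{saturated} if:
\begin{itemize}
\item it contains the trivial group and all homomorphic images of its members;
\item it contains $D$ whenever $D\to G$ is a Frattini cover with $G\in\Cl$.
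\end{itemize}
In group theory such classes are called saturated homomorphs.

\subsection{Our results}
The first theorem shows that $\Ob(X)$ determines which rules exist over $X$. Its last part is Theorem A.

\begin{theorem}\label{teo:necessity}
Let $X$ be a topological space.
\begin{enumerate}
\item There is a $(\Gamma,\Omega)$-rule over $X$ if and only if every subgroup of $\Gamma$ that belongs to $\Ob(X)$ fixes a point of $\Omega$.
\item The class $\Ob(X)$ is saturated.
\item $\N\setminus S(X)=\bigcup_{G\in\Ob(X)}\Sigma(G)$.
\end{enumerate}
\end{theorem}

The second shows that there are no other restrictions.

\begin{theorem}\label{teo:realization}
For every saturated class $\Cl$ there are a compact path connected set $X\subseteq\R^3$ and a compact star-shaped set $X'\subseteq\R^4$ such that $\Ob(X)=\Ob(X')=\Cl$. For every admissible set $S$, the class $\Cl$ can be chosen so that $S(X)=S(X')=S$.
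\end{theorem}

Now fix smooth functions $g_1,\ldots,g_{m-1}$ on $\R^n$ and let
\[
Y=\{p\in\R^n : g_i(p)=c_i \text{ for } 1\leq i\leq m-1\}.
\]
As in \cite{csg}, we assume that $Y$ is nonempty, bounded and connected, and that the gradients of these functions are linearly independent along $Y$. Thus $Y$ is a closed connected smooth manifold of dimension $d=n-m+1$, which is all that we shall use. For $g\in\mathcal C^\infty(\R^n,\R)$, denote by $X_g$ the optimally designed set $\{p\in Y: g(p)=\min g|_Y\}$. The next theorem, together with the previous two, gives Theorem B.

\begin{theorem}\label{teo:design}
Let $d\geq 3$ and let $\Cl$ be a saturated class. Every smooth function on $\R^n$ can be approximated, uniformly together with its first derivatives, by smooth functions $g$ such that $X_g$ is path connected and $\Ob(X_g)=\Cl$. If $d\geq4$, one can require in addition that $X_g$ be contractible and that $g|_Y$ have finitely many critical values.
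\end{theorem}

When $\Cl$ contains a nontrivial group, second derivatives cannot be included in this approximation. Indeed, by \cite{csg} there is a $\mathcal C^2$-open and dense set of functions $g$ for which $X_g$ is finite, and then $S(X_g)=\N$.

\subsection{Some consequences}

\begin{corollary}\label{cor:dichotomy}
For any space $X$, either $S(X)$ is finite, or there is a set of primes $\Pi$ such that $S(X)$ consists of the positive integers with no prime factor in $\Pi$. In particular, if $S(X)$ contains every prime then $S(X)=\N$.
\end{corollary}

\begin{proof}
Suppose that the order of some $G\in\Ob(X)$ has two different prime factors. The Sylow subgroups of $G$ are then proper, and their indices have greatest common divisor $1$. So $\Sigma(G)$ contains all large integers and $S(X)$ is finite. Otherwise each nontrivial $G\in\Ob(X)$ is a $q$-group for some prime $q$, and $\Sigma(G)=q\N$.
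\end{proof}

\begin{corollary}\label{cor:implication}
For $S_0\subseteq\N$ and $k\in\N$, the following are equivalent:
\begin{enumerate}
\item every space $X$ with $S_0\subseteq S(X)$ satisfies $k\in S(X)$;
\item the same holds for every compact path connected $X\subseteq\R^3$;
\item $\Sigma(G)$ meets $S_0$ for every subgroup $G\leq\Sym_k$ that fixes no point of $\{1,\ldots,k\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (1) and (3) of Theorem \ref{teo:necessity} give $(3)\Rightarrow(1)$, and $(1)\Rightarrow(2)$ is trivial. If (3) fails for $G$, the admissible set $\N\setminus\Sigma(G)$ contains $S_0$ but not $k$. Then (2) fails by Theorem \ref{teo:realization}.
\end{proof}

\begin{example}
The maximal subgroups of $\Alt_5$ have indices $5$, $6$ and $10$, which gives the spectrum displayed in the Introduction.

For $j\geq3$ we have $j\in\Sigma(\Alt_j)$. The least element of $\Sigma(\Alt_j)$ is $3$ if $j\leq 4$, and $j$ if $j\geq5$. Hence $\bigcup_{j>N}\Sigma(\Alt_j)$ is the complement of $\{1,\ldots,N\}$ when $N=2$ or $N\geq4$. The cyclic group of order $6$ deals with $N=1$. The case $N=3$ is excluded by the rule for four agents recalled in the Introduction.
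\end{example}

\begin{example}
The perfect groups form a saturated class: if $D\to G$ is a Frattini cover and $G$ is perfect, then $[D,D]$ maps onto $G$ and so equals $D$. Let $X\subseteq\R^3$ realize this class. Then \emph{a transitive group $\Gamma\leq\Sym_k$ admits an invariant rule over $X$ if and only if $\Gamma$ is solvable.}

Indeed, a solvable group has no nontrivial perfect subgroup. If $\Gamma$ is not solvable, the last term of its derived series is a nontrivial perfect normal subgroup. Its set of fixed points is a proper $\Gamma$-invariant subset of $\{1,\ldots,k\}$, hence empty. In both cases Theorem \ref{teo:necessity}(1) applies.
\end{example}

\section{The necessity of the group condition (proof of Theorem \ref{teo:necessity})}\label{sec:necessity}

\subsection{Outline of the argument}
The idea is to aggregate in two rounds, as in the rule for four agents. Suppose that every proper subgroup of $H$ has an invariant rule on $\Omega$. The translates of these rules form a committee which $H$ permutes, and the committee can be modelled on any fixed point free $H$-set. An $H$-invariant rule for the committee then gives one for $\Omega$. Consequently, a minimal group that has no rule on $\Omega$ has none on any fixed point free set.

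We shall use the following $G$-set throughout. For a nontrivial group $G$ let
\[
A_G=\bigsqcup_{H\lneq G}G/H .
\]
A subgroup of $G$ fixes a point of $A_G$ if and only if it is proper.

\subsection{The proof of Theorem \ref{teo:necessity}}
(1) A $(\Gamma,\Omega)$-rule is an $(H,\Omega)$-rule for every $H\leq\Gamma$, so the condition is necessary.

Conversely, suppose that there is no $(\Gamma,\Omega)$-rule, and let $H\leq\Gamma$ be minimal such that there is no $(H,\Omega)$-rule. Then $H$ fixes no $\omega\in\Omega$, since otherwise $p\mapsto p(\omega)$ would be such a rule. It remains to show that $H\in\Ob(X)$.

If not, there is an $(H,\Lambda)$-rule $\Phi$ for some fixed point free $H$-set $\Lambda$. Pick one point $\lambda$ in each orbit of $\Lambda$. Its stabilizer $H_\lambda$ is a proper subgroup of $H$, so there is an $(H_\lambda,\Omega)$-rule $F_\lambda$. Define $\Psi:X^\Omega\to X^\Lambda$ by
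\[
\Psi(p)(\gamma\lambda)=F_\lambda(\gamma^{-1}p)\qquad(\gamma\in H).
\]
This is well defined because $F_\lambda$ is $H_\lambda$-invariant. The map $\Psi$ is continuous and $H$-equivariant, and it sends each constant profile to the constant profile with the same value. So $\Phi\circ\Psi$ is an $(H,\Omega)$-rule, a contradiction.

\smallskip
(2) A fixed point free action of a quotient of $G$ is also one of $G$, with the same invariant rules. Hence $\Ob(X)$ is closed under homomorphic images.

Let $\pi:D\to G$ be a Frattini cover and suppose that $D\notin\Ob(X)$. Let $F$ be a $(D,\Omega)$-rule with $\Omega$ fixed point free. Each stabilizer $D_\omega$ is proper in $D$, so $\pi(D_\omega)$ is proper in $G$. In particular $G$ is nontrivial, and $\pi(D_\omega)$ fixes a point of $A_G$. Working orbit by orbit, we obtain $\alpha:\Omega\to A_G$ with $\alpha(\delta\omega)=\pi(\delta)\alpha(\omega)$ for all $\delta\in D$. For $p\in X^{A_G}$ we have $(\pi(\delta)p)\circ\alpha=\delta(p\circ\alpha)$. Therefore $p\mapsto F(p\circ\alpha)$ is a $(G,A_G)$-rule, and $G\notin\Ob(X)$.

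\smallskip
(3) A social choice function for $k$ agents is invariant under every action on them. So it cannot exist if $k\in\Sigma(G)$ for some $G\in\Ob(X)$. Conversely, if $k\notin S(X)$, part (1) gives a subgroup $G\leq\Sym_k$ in $\Ob(X)$ that fixes no point, and then $k\in\Sigma(G)$. \qed

\section{The sufficiency of the group condition (proofs of Theorems \ref{teo:realization} and \ref{teo:design})}\label{sec:sufficiency}

We say that a rule $F$ \emph{preserves} a subset $T$ if $F(T^\Omega)\subseteq T$. We say that $T$ is \emph{absorbing} if $F(p)\in T$ whenever at least one value of $p$ lies in $T$. An intersection of preserved sets is preserved. Every connected component $T$ of the space is preserved, because $F(T^\Omega)$ is connected and contains $T$.

Rules will be built by repeated use of the following fact.

\begin{lemma}\label{lem:extension}
Let $\Gamma$ act on a compact metric space $P$, and let $Q\subseteq P$ be closed and invariant. Let $T$ be a finite tree or a nonempty compact convex subset of a Euclidean space. Then every invariant continuous map $Q\to T$ has an invariant continuous extension $P\to T$.
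\end{lemma}

\begin{proof}
The space $T$ is an absolute retract, so continuous maps into $T$ extend from closed subsets of metrizable spaces \cite{hu}. Apply this to $Q/\Gamma\subseteq P/\Gamma$.
\end{proof}

\subsection{Outline of the argument}
If components of a space accumulate on a subset $T$ of another component, every rule has to preserve $T$. Two connected sets preserved for this reason may have a disconnected intersection, and the rule is then forced to make a discrete choice. The simplest instance is planar.

\begin{example}\label{ex:plane}
Let $J_\theta=\{e^{i(\theta+t)}:0\leq t\leq\pi\}$. Let $X$ be the union of the closed unit disc and the arcs $(1+1/j)J_j$ for $j\in\N$. We claim that $S(X)$ is the set of odd numbers.

The points $e^{ij}$ accumulate everywhere on the circle. By continuity, a rule $F$ therefore preserves every $J_\theta$, and hence every pair $\{z,-z\}$ with $|z|=1$. Suppose that $k$ is even, and let half of the agents choose $z$ and the other half $-z$. Then $z\mapsto F(z,\ldots,z,-z,\ldots,-z)/z$ is a continuous odd map from the circle to $\{1,-1\}$, which is impossible.

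If $k$ is odd, send each profile $(e^{i(\theta+t_1)},\ldots,e^{i(\theta+t_k)})$ with $t_1,\ldots,t_k\in[0,\pi]$ to $e^{i(\theta+t)}$, where $t$ is the median of $t_1,\ldots,t_k$. This does not depend on $\theta$. Indeed, two half circles meet either in an arc, on which their orders agree, or in an antipodal pair, on which the median is the majority choice. By compactness we get a continuous map on a closed set of profiles, and Lemma \ref{lem:extension} extends it to a social choice function on the disc. To extend it to $X$, retract the profile radially to the disc and apply this function, multiplying the result by $1+1/j$ when the whole profile lies on the $j$th arc.
\end{example}

This example encodes a group of order two. For a general group $G$ we replace the half circles by trees in a square. They are chosen so that a rule preserving them exists exactly when there is a $G$-equivariant rule on $A_G$. We then make copies of the trees accumulate on the square from above, and finally join the resulting sets for all $G\in\Cl$.

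\subsection{Equivariant rules on a finite set}
A $(\Gamma,\Omega)$-rule $f$ over the discrete space $A_G$ is \emph{equivariant} if $f(\sigma\circ\alpha)=\sigma f(\alpha)$ for all $\sigma\in G$ and $\alpha\in A_G^\Omega$. Note that $G$ acts here on the alternatives, while $\Gamma$ acts on the agents.

\begin{lemma}\label{lem:finite}
Let $G$ be a nontrivial member of a saturated class $\Cl$.
\begin{enumerate}
\item If $\Omega$ is a fixed point free $G$-set, there is no equivariant $(G,\Omega)$-rule over $A_G$.
\item If every subgroup of $\Gamma$ that belongs to $\Cl$ fixes a point of $\Omega$, there is an equivariant $(\Gamma,\Omega)$-rule over $A_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) All stabilizers in $\Omega$ are proper, so there is a $G$-map $\alpha:\Omega\to A_G$. For $\sigma\in G$, the profile $\sigma\circ\alpha$ equals $\omega\mapsto\alpha(\sigma\omega)$. An equivariant rule $f$ would thus satisfy $\sigma f(\alpha)=f(\alpha)$ for all $\sigma$. But $G$ fixes no point of $A_G$.

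(2) Let $G\times\Gamma$ act on $A_G^\Omega$ by $((\sigma,\gamma)\alpha)(\omega)=\sigma\alpha(\gamma^{-1}\omega)$. Let $G(\alpha)$ be the projection to $G$ of the stabilizer of $\alpha$.

We claim that $G(\alpha)\neq G$. Otherwise, take a minimal subgroup $D$ of the stabilizer that projects onto $G$. It is a Frattini cover of $G$, so $D\in\Cl$. Its projection to $\Gamma$ is then in $\Cl$ as well, and so fixes some $\omega\in\Omega$. For $(\sigma,\gamma)\in D$ we get $\alpha(\omega)=\sigma\alpha(\gamma^{-1}\omega)=\sigma\alpha(\omega)$. Thus $G$ fixes $\alpha(\omega)$, which is impossible.

Now pick one profile $\alpha$ in each orbit, and let $f(\alpha)$ be a point of $A_G$ fixed by $G(\alpha)$. If $\alpha$ is constant, take this point to be its value. The formula $f((\sigma,\gamma)\alpha)=\sigma f(\alpha)$ defines the required rule.
\end{proof}

\subsection{A family of trees in a square}\label{subsec:trees}
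Fix a nontrivial group $G$ and identify $A_G$ with $A=\{1,\ldots,a\}$. Let $K=[-1,a+1]^2$, with bottom side $E=[-1,a+1]\times\{-1\}$. The union of the \emph{rows} and the union of the \emph{columns} are
\[
R=[0,a+1]\times A,\qquad C=A\times[0,a+1].
\]
They meet in the \emph{grid} $A\times A$. We connect each of them in two different ways:
\begin{align*}
T_1&=R\cup(\{0\}\times[-1,a]),\\
T_2&=R\cup(\{a+1\}\times[-1,a]),\\
T_3&=C\cup([1,a]\times\{0\})\cup(\{1\}\times[-1,0]),\\
T_4&=C\cup([-1,a]\times\{a+1\})\cup(\{-1\}\times[-1,a+1]).
\end{align*}
For $\sigma\in G$ let $B_\sigma=\{(i,\sigma(i)):i\in A\}$. Let $L_\sigma$ be the polygonal arc with successive vertices
\begin{multline*}
(s_\sigma,-1),\ (1,\sigma(1)),\ (\tfrac32,y_{\sigma,1}),\ (2,\sigma(2)),\ \ldots,\\
(a-\tfrac12,y_{\sigma,a-1}),\ (a,\sigma(a)),
\end{multline*}
where $s_\sigma\in(0,1)$ and $y_{\sigma,i}\in(0,a+1)$ are parameters.

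Let $\Tr$ consist of $T_1,\ldots,T_4$ and all the $L_\sigma$. Each member of $\Tr$ is a finite tree that meets $E$ in a single point, its \emph{foot}. Whatever the parameters, for $i\in\{1,2\}$ and $j\in\{3,4\}$ we have
\begin{equation}\label{eq:intersections}
\begin{gathered}
T_1\cap T_2=R,\qquad T_3\cap T_4=C,\qquad T_i\cap T_j=A\times A,\\
L_\sigma\cap T_i=L_\sigma\cap R,\qquad L_\sigma\cap T_j=B_\sigma .
\end{gathered}
\end{equation}
We fix the parameters according to the following lemma.

\begin{lemma}\label{lem:position}
The parameters can be chosen so that:
\begin{enumerate}
\item the feet of the members of $\Tr$ are distinct;
\item the sets $L_\sigma\cap R$ and $L_\sigma\cap L_\tau$, for $\sigma\neq\tau$, are finite;
\item no point outside the grid lies in three of the sets $R$, $L_\sigma$ $(\sigma\in G)$.
\end{enumerate}
\end{lemma}

The trees have many crossings outside the grid. The next lemma says that these impose no further condition on a rule. Both lemmas are proved in Appendix A.

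\begin{lemma}\label{lem:square}
If there is an equivariant $(\Gamma,\Omega)$-rule over $A$, then there is a $(\Gamma,\Omega)$-rule over $K$ which preserves every member of $\Tr$ and for which $E$ is absorbing.
\end{lemma}

List the members of $\Tr$ in a periodic sequence $T^{(1)},T^{(2)},\ldots$ and set
\[
Z_G=(K\times\{0\})\cup\bigcup_{j\geq1}\bigl(T^{(j)}\times\{1/j\}\bigr),\qquad Z_G^0=Z_G\cap(E\times\R).
\]
The set $Z_G\subseteq\R^3$ is compact. Its components are the horizontal layers, each of which is path connected and meets $Z_G^0$.

\begin{proposition}\label{prop:block}
There is a $(\Gamma,\Omega)$-rule over $Z_G$ if and only if there is an equivariant $(\Gamma,\Omega)$-rule over $A_G$. In that case the rule over $Z_G$ can be chosen so that $Z_G^0$ is absorbing.
\end{proposition}

\begin{proof}
A rule over $Z_G$ preserves each layer. In particular it restricts to a rule $F$ over $K=K\times\{0\}$. Each $T\in\Tr$ appears at heights tending to $0$, so by continuity $F$ preserves $T$. By \eqref{eq:intersections} it also preserves $R$, $C$ and every $B_\sigma$.

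Write profiles in $K$ as pairs $(x,y)$ with $x,y\in\R^\Omega$. For $x\in A^\Omega$, the set $\{x\}\times[0,a+1]^\Omega$ is a connected subset of $C^\Omega$. So $F$ maps it into a single column, say the one numbered $f_1(x)$. In the same way the rows give a map $f_2:A^\Omega\to A$. Both $f_1$ and $f_2$ inherit (A) and (U) from $F$. The profile $(x,\sigma\circ x)$ lies in $B_\sigma^\Omega$, and its image is $(f_1(x),f_2(\sigma\circ x))$. Hence
\[
f_2(\sigma\circ x)=\sigma f_1(x)\qquad\text{for all }\sigma\in G.
\]
Taking $\sigma=1$ gives $f_1=f_2$, and this common map is equivariant.

Conversely, let $F$ be given by Lemma \ref{lem:square}. For a profile of heights $t\in\{0,1,\frac12,\frac13,\ldots\}^\Omega$, let $\mu(t)$ be the common value if $t$ is constant, and $0$ otherwise. The map $\mu$ is continuous, because profiles with no zero entry are isolated and $0\leq\mu(t)\leq\min t$. Then $(p,t)\mapsto(F(p),\mu(t))$ maps $Z_G^\Omega$ into $Z_G$. It is a $(\Gamma,\Omega)$-rule for which $Z_G^0$ is absorbing.
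\end{proof}

\subsection{The proof of Theorem \ref{teo:realization}}
If $\Cl$ contains only trivial groups, take $X$ and $X'$ to be points. Otherwise choose a sequence $G_1,G_2,\ldots$ of nontrivial members of $\Cl$ in which every isomorphism type of such a member occurs infinitely often.

Use coordinates $(x,y,z)$ in $\R^3$, with origin $o$. Scale and translate $Z_{G_j}$ to obtain a copy $Z_j$ inside the ball of radius $2^{-j-3}$ about $(2^{-j},0,0)$. Do this so that $Z_j\subseteq\{y\geq0\}$ and $Z_{G_j}^0$ corresponds to $Z_j\cap\{y=0\}$. Put
\[
Z=\{o\}\cup\bigcup_{j\geq1} Z_j,\qquad Z^0=Z\cap\{y=0\}.
\]
Then $Z$ is compact, and each $Z_j$ is open and closed in $Z$. For $w\in Z$ and $t\in[0,1]$ write $[w,t]=((1-t)w,t)\in\R^4$, and define
\[
X'=\{[w,t]:w\in Z,\ 0\leq t\leq1\},\qquad X=\{[w,t]\in X' : t=0\text{ or }w\in Z^0\}.
\]
We identify $Z$ with the base $t=0$. The cone $X'$ is compact and star-shaped about its vertex $[o,1]$. The subset $X$ is compact, and it is path connected because every point of $Z$ is joined to $Z^0$ by a path in $Z$. The continuous map $[w,t]\mapsto(1-t)w+(0,-t,0)$ is injective on $X$, so it embeds $X$ in $\R^3$.

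\smallskip
{\it Assertion.} Let $W$ be $X$ or $X'$. There is a $(\Gamma,\Omega)$-rule over $W$ if and only if there is an equivariant $(\Gamma,\Omega)$-rule over $A_{G_j}$ for every $j$.

\begin{proof}
Let $F$ be a rule over $W$. It sends the constant profile $o$ to $o$, so for all large $j$ the set $F(Z_j^\Omega)$ misses the vertex. Compose $F|_{Z_j^\Omega}$ with the projection $[w,t]\mapsto w$, and then with a retraction $Z\to Z_j$, which exists because $Z_j$ is open and closed. The result is a rule over $Z_j$. By Proposition \ref{prop:block}, $A_{G_j}$ has an equivariant rule for all large $j$. Every isomorphism type recurs, so this holds for all $j$.

For the converse, Proposition \ref{prop:block} gives rules $F_j$ over $Z_j$ for which $Z_j\cap Z^0$ is absorbing. Define $\Phi:Z^\Omega\to Z$ to be $F_j$ on each $Z_j^\Omega$, and $o$ elsewhere. It is continuous at profiles that omit $o$, since the $Z_j$ are open. It is continuous at the remaining profiles because $|\Phi(p)|\leq2|p(\omega)|$ for all $p$ and $\omega$. So $\Phi$ is a rule over $Z$, and $Z^0$ is absorbing for it. Now set
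\[
F\bigl(([w_\omega,t_\omega])_{\omega}\bigr)=\bigl[\Phi((w_\omega)_\omega),\ \max_\omega t_\omega\bigr].
\]
This is well defined, since the value is the vertex whenever some $t_\omega=1$. It is continuous because $(Z\times[0,1])^\Omega\to(X')^\Omega$ is a quotient map. Thus $F$ is a rule over $X'$. It also preserves $X$: if a profile in $X$ has some $t_\omega>0$, we may take $w_\omega\in Z^0$, and then the value of $\Phi$ lies in $Z^0$.
\end{proof}

By the Assertion and Lemma \ref{lem:finite}(1), every member of $\Cl$ obstructs $W$. Suppose that $\Gamma\notin\Cl$. Then $\Gamma$ is nontrivial, and those of its subgroups that lie in $\Cl$ are proper, so each fixes a point of $A_\Gamma$. By the Assertion and Lemma \ref{lem:finite}(2) there is a $(\Gamma,A_\Gamma)$-rule over $W$. So $\Gamma$ does not obstruct $W$, and we have shown that $\Ob(W)=\Cl$.

Finally, let $S$ be admissible and put $\Cl=\{G:\Sigma(G)\cap S=\emptyset\}$. For an epimorphism $\pi:D\to G$ we have $\Sigma(G)\subseteq\Sigma(D)$. If $\pi$ is a Frattini cover then equality holds, because for a proper subgroup $H$ of $D$ the subgroup $\pi(H)$ is proper and its index divides $[D:H]$. Thus $\Cl$ is saturated. Since $S$ is admissible, $\bigcup_{G\in\Cl}\Sigma(G)=\N\setminus S$. Theorem \ref{teo:necessity}(3) now gives $S(W)=S$. \qed

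\subsection{The proof of Theorem \ref{teo:design}}
We shall replace a nondegenerate minimum by a small copy of one of the sets just constructed. This requires the following lemma, proved in Appendix B.

\begin{lemma}\label{lem:smooth}
Let $W$ be a nonempty compact subset of the open unit ball of $\R^d$. There is a smooth $\varphi:\R^d\to[0,\infty)$ with zero set $W$ such that $\varphi(x)=|x|^2$ for $|x|\geq3$. If $W$ is star-shaped about the origin, $\varphi$ can be chosen to have no critical points outside $W$.
\end{lemma}

Fix a tubular neighbourhood of $Y$ in $\R^n$ and a cutoff function with compact support in it, equal to $1$ on $Y$. These extend each smooth function $u$ on $Y$ to a smooth function on $\R^n$ whose $\mathcal C^1$ norm is at most a constant times that of $u$. So it is enough to approximate a given smooth function $h$ on $Y$.

On a closed manifold, the Morse functions that take distinct values at distinct critical points are $\mathcal C^2$-dense \cite[\S2]{milnor}. We may therefore assume that $h$ is a Morse function that attains its minimum $c$ at a single point. By the Morse lemma, there are coordinates around that point in which $h(x)=c+|x|^2$.

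Let $W$ be the set $X$ of Theorem \ref{teo:realization} if $d=3$, and the set $X'$ if $d\geq4$. Place it in the open unit ball of $\R^d$, in the second case so that it is star-shaped about the origin. Take $\varphi$ from Lemma \ref{lem:smooth}. For small $\epsilon>0$ define
\[
h_\epsilon(x)=c+\epsilon^2\varphi(x/\epsilon)\quad\text{for }|x|\leq3\epsilon,
\]
and $h_\epsilon=h$ on the rest of $Y$. This function is smooth. The difference $h_\epsilon-h$ is $O(\epsilon^2)$ and its first derivatives are $O(\epsilon)$. The set of minimizers of $h_\epsilon$ is $\epsilon W$, which is homeomorphic to $W$.

When $d\geq4$ this set is contractible. Moreover, every critical value of $h_\epsilon$ is then a critical value of $h$, so there are finitely many. \qed

\section{Appendix A: proofs of Lemmas \ref{lem:position} and \ref{lem:square}}

\subsection{Proof of Lemma \ref{lem:position}}
Choose the parameters one at a time. Each parameter determines one or two segments of a single arc. Such a segment has one prescribed endpoint in the grid, and its other endpoint moves along a line that does not contain the first. By excluding finitely many values of the parameter we can therefore ensure two things:
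\begin{itemize}
\item the new segments are neither horizontal nor parallel to an earlier segment;
\item apart from their prescribed endpoints, they avoid the earlier feet and the finitely many points where an earlier segment meets a row or another earlier segment.
\end{itemize}
This gives (1) and (2). Suppose that a point outside the grid lay in three of the sets in (3). Choose a segment through it in each of the arcs involved. The last of these segments to be drawn would violate the second condition. \qed

\subsection{Proof of Lemma \ref{lem:square}}
Let $f$ be the equivariant rule over $A$. Define $F$ on the set $\Delta\subseteq K^\Omega$ of constant profiles by (U). We enlarge the domain in five steps. After each step the domain is closed and $\Gamma$-invariant, and $F$ is continuous and invariant on it. As before, profiles are written as pairs $(x,y)$.

\smallskip
{\it Step 1: the grid.} On $(A\times A)^\Omega$ put $F(x,y)=(f(x),f(y))$. This agrees with the definition on $\Delta$. Since $f$ is equivariant, $F(B_\sigma^\Omega)\subseteq B_\sigma$ for every $\sigma$.

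\smallskip
{\it Step 2: the other crossings.} Let $Q$ be the set of profiles outside $\Delta\cup(A\times A)^\Omega$ that lie in at least two of the sets $R^\Omega$, $L_\sigma^\Omega$ $(\sigma\in G)$. It is finite by Lemma \ref{lem:position}(2). Each $p\in Q$ takes a value outside the grid, so by Lemma \ref{lem:position}(3) it lies in exactly two of these sets.
\begin{itemize}
\item If they are $R^\Omega$ and $L_\sigma^\Omega$, write $p=(x,y)$ with $y\in A^\Omega$, and put $F(p)=(\sigma^{-1}f(y),f(y))\in B_\sigma$.
\item If they are $L_\sigma^\Omega$ and $L_\tau^\Omega$, let $F(p)$ be the lexicographically greatest value of $p$.
\end{itemize}
Thus $F(p)\in R\cap L_\sigma$ in the first case and $F(p)\in L_\sigma\cap L_\tau$ in the second.

\smallskip
{\it Step 3: rows and columns.} At each $(x,y)\in R^\Omega$ where $F$ is already defined, its first coordinate lies in $[0,a+1]$ and its second coordinate is $f(y)$. Extend the first coordinate to an invariant map $R^\Omega\to[0,a+1]$ by Lemma \ref{lem:extension}, and take $f(y)$ as the second coordinate on all of $R^\Omega$.

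By \eqref{eq:intersections}, the only profiles of $C^\Omega$ at which $F$ is now defined are constant or lie in $(A\times A)^\Omega$. So we can extend $F$ to $C^\Omega$ in the same way, with the coordinates exchanged. We then have $F(R^\Omega)\subseteq R$ and $F(C^\Omega)\subseteq C$.

\smallskip
{\it Step 4: the trees.} The domain is now $P=\Delta\cup Q\cup R^\Omega\cup C^\Omega$. By \eqref{eq:intersections} and the definition of $Q$, it contains $T^\Omega\cap(T')^\Omega$ for any two distinct $T,T'\in\Tr$.

We check that $F(P\cap T^\Omega)\subseteq T$ for each $T\in\Tr$. This is clear for constant profiles, so let $p\in P\cap T^\Omega$ be nonconstant. If $T$ is $T_1$ or $T_2$ then $p\in R^\Omega$, and if $T$ is $T_3$ or $T_4$ then $p\in C^\Omega$. In these cases Step 3 applies. If $T=L_\sigma$ then $p\in B_\sigma^\Omega$ or $p\in Q$, and Step 1 or Step 2 applies.

Let $e_T$ be the foot of $T$, and let $N_T$ be the closed set of profiles in $T^\Omega$ that take the value $e_T$ at least once. The point $e_T$ lies in no other member of $\Tr$, whereas every profile in $P\setminus\Delta$ takes all its values in the intersection of two members. So $N_T$ meets $P$ only in the constant profile $e_T$, and we may put $F=e_T$ on $N_T$. By Lemma \ref{lem:extension}, extend $F$ from $(P\cap T^\Omega)\cup N_T$ to an invariant map $T^\Omega\to T$. The extensions for different trees are compatible, because their domains overlap only inside $P$.

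\smallskip
{\it Step 5: the square.} Let $N$ be the closed set of profiles with at least one value in $E$. We have $N\cap T^\Omega=N_T$, so $F$ takes values in $E$ on the part of $N$ where it is already defined. Use Lemma \ref{lem:extension} to extend it first to $N$, with values in $E$, and then to $K^\Omega$, with values in $K$. The resulting rule preserves every member of $\Tr$, and $E$ is absorbing for it. \qed

\section{Appendix B: proof of Lemma \ref{lem:smooth}}

By a classical theorem of Whitney, every closed subset of $\R^d$ is the zero set of a nonnegative smooth function. Let $\eta$ be such a function for $W$. In the general case put $\psi=\eta$. In the star-shaped case put
\[
\psi(x)=\int_0^1\frac{\eta(tx)}{t}\,dt .
\]
Here $\eta(0)=0$, so the integrand equals $\int_0^1x\cdot\nabla\eta(stx)\,ds$ and is smooth in $(t,x)$. Hence $\psi$ is smooth and nonnegative. Its zero set is $W$, because $W$ is star-shaped. Moreover
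\[
x\cdot\nabla\psi(x)=\int_0^1x\cdot\nabla\eta(tx)\,dt=\eta(x).
\]

Choose a smooth $\chi:\R^d\to[0,1]$ equal to $1$ for $|x|\leq2$ and to $0$ for $|x|\geq3$. Choose also a smooth function $\beta$ on $[0,\infty)$ that vanishes on $[0,1]$, has positive derivative on $(1,\infty)$, and satisfies $\beta(r)=r^2$ for $r\geq3$. For any $\delta>0$, the function
\[
\varphi(x)=\delta\chi(x)\psi(x)+\beta(|x|)
\]
is smooth and nonnegative, has zero set $W$, and equals $|x|^2$ for $|x|\geq3$.

In the star-shaped case, for $|x|\leq2$ we have $x\cdot\nabla\varphi(x)=\delta\eta(x)+|x|\beta'(|x|)$, which is positive outside $W$. On the shell $2\leq|x|\leq3$ the term $|x|\beta'(|x|)$ is bounded away from zero, so $x\cdot\nabla\varphi(x)>0$ there if $\delta$ is small. The same inequality is clear for $|x|\geq3$. Thus $\varphi$ has no critical points outside $W$. \qed

\section{Concluding remarks}

Whether an optimally designed social choice problem can be solved may depend on the size of the society. When the remaining constraints define a manifold of dimension at least three, the possible spectra are exactly the admissible sets. The proof of Theorem \ref{teo:necessity} uses nothing but composition of rules, so composition accounts for every implication between numbers of agents that holds for all such designs. Since every admissible set also occurs for a contractible set, the homotopy type of a general compact set of alternatives does not determine its spectrum.

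Smoothness cannot be replaced by analyticity in these results. A compact set defined by real analytic equations is a finite polyhedron \cite{loj}, so its spectrum is $\{1\}$ or $\N$.

Among the dimensions allowed in \cite{csg}, the case of a surface $Y$ remains open. Example \ref{ex:plane}, inserted at a minimum as in the proof of Theorem \ref{teo:design}, shows that the number of agents matters there too. We do not know whether every admissible set is the spectrum of a compact subset of the plane. Nor does our construction address the related question of Banakh, Bonnet and Kubi\'s \cite[Problem 3]{bbk}, who ask whether the spectrum of a scattered compact space must be $\{1\}$ or $\N$.

\end{document}
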